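# APPROXIMATE ANNIHILATING POLYNOMIALS OF OPTIMAL ORDER, WITH APPLICATIONS TO NEARLY INVARIANT SUBSPACES OF LARGE COMPLEX MATRICES

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

Many methods for finding eigenvalues of a large $n\times n$ matrix $A$ work with a short sequence $Y, AY,\ldots,A^pY$, where $p\ll n$. They produce exact eigenvalues when this sequence is linearly dependent. That happens for every $Y$ precisely when $A$ is annihilated by a polynomial of degree $p$, and for most matrices no degree below $n$ will do. Accuracy, however, is usually judged by backward error. It is therefore natural to ask how far $A$ can be from a matrix which does have an annihilating polynomial of degree $p$.

In [5], Erdelyi fitted such a polynomial to the sequence by least squares. Vandergraft [11] identified this procedure with a generalized Rayleigh method and bounded its error by the departure of a subspace from invariance. This led him to the problem of constructing nearly invariant subspaces, which he treated for symmetric matrices. For a symmetric matrix of norm one our question is easy, since rounding the eigenvalues to $p$ values changes the matrix by at most $1/p$. For a normal matrix the same device gives $O(p^{-1/2})$. For a general matrix it fails. Rounding the diagonal of a Schur form leaves few distinct eigenvalues, but the Jordan blocks may have any length.

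In this paper we show that, up to a constant factor, general complex matrices behave no worse than normal ones. There is an absolute constant $C$, and for each $p$ there are distinct numbers $\mu_1,\ldots,\mu_p$, with the following property. For every complex matrix $A$ of any order, with spectral norm $\|A\|\le1$, there is a complex matrix $B$ such that

$$\|A-B\|\le \frac{C}{\sqrt p},\qquad (B-\mu_1I)\cdots(B-\mu_pI)=0. \tag{1.1}$$

Thus one perturbation of size $\varepsilon$ places every vector in an invariant subspace of dimension $O(\varepsilon^{-2})$. The order $p^{-1/2}$ cannot be improved, even if the polynomial is allowed to depend on $A$.

The closest classical result is Voiculescu's theorem [12] that the norm limits of algebraic operators on a separable Hilbert space are the biquasitriangular operators. (An operator is algebraic if a non-zero polynomial annihilates it.) That theorem does not bound the degree, so it says nothing about matrices. We will deduce from (1.1) a form of it with the optimal rate. Apostol and Salinas [1] estimated distances to nilpotent operators by norms of powers, and a hypothesis of the same kind appears in our Section 3.

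For matrices, Banks, Kulkarni, Mukherjee and Srivastava [3] showed that a perturbation of size $\varepsilon\|A\|$ can make the eigenvector condition number $O(n^{3/2}/\varepsilon)$. In [2], a random perturbation is used to separate the spectrum along a grid. The bounds in both papers depend on $n$. Nor can (1.1) be obtained by cutting $A$ into small orthogonal summands, since Herrero and Szarek [8] found matrices of norm one and arbitrarily large order which stay a fixed distance from all orthogonal direct sums.

In Section 2 we prove the lower bound, together with a splitting theorem which already gives (1.1) with $p^{-1/4}$ in place of $p^{-1/2}$. The loss arises because the diagonal blocks of the splitting have small powers but may have large norms. In Section 3 we reduce these norms by similarity transformations, and show that approximations can be carried back through the transformations with an error which does not involve their condition numbers. This is the main step. The optimal order is obtained in Section 4. The last section treats nearly invariant subspaces and operators on Hilbert space.

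Our results are existence theorems. The proof contains a global maximization and does not provide an efficient algorithm, and the constant $C$ which it gives is large. The matrix $B$ need not be real or sparse when $A$ is, and no useful bound on its eigenvector condition number is claimed.

## Section 2. Approximate Annihilating Polynomials

All matrices are square and complex. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[X,Y]=XY-YX$. A scalar $c$ also stands for $cI$. Discs are closed unless otherwise stated.

**Definition 2.1.** A non-zero pol008ynomial $P$ is said to *$\varepsilon$-annihilate* $A$ if there is a matrix $B$ with $\|A-B\|\le\varepsilon$ and $P(B)=0$. For $R>0$, let $N(R)$ be the least degree of a single polynomial which $1$-annihilates every matrix, of every order, of norm at most $R$. We put $N(R)=\infty$ if there is no such polynomial.

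The function $N$ is non-decreasing, and our aim is to show that $N(R)=O(R^2)$ as $R\to\infty$. Two elementary facts will be needed.

**Lemma 2.1.** (a) If $A$ is block upper triangular with diagonal blocks $T_1,\ldots,T_m$, and $P_j$ $\varepsilon$-annihilates $T_j$, then $P_1\cdots P_m$ $\varepsilon$-annihilates $A$.

(b) If $\prod_{j=1}^p(z-\mu_j)$ $\varepsilon$-annihilates $A$, and $|\mu_j'-\mu_j|\le\delta$ for all $j$, then $\prod_{j=1}^p(z-\mu_j')$ $(\varepsilon+\delta)$-annihilates $A$.

*Proof:* (a) Replace each $T_j$ by a matrix within $\varepsilon$ of it which is annihilated by $P_j$. The change is block diagonal, so its norm is at most $\varepsilon$. Let $B$ be the result, and let $H_j$ be the subspace belonging to the first $j$ blocks. Then $P_j(B)H_j\subset H_{j-1}$, and hence $P_1(B)\cdots P_m(B)=0$.

(b) Take $B$ as in Definition 2.1, and let $H_j$ be the null space of $\prod_{l\le j}(B-\mu_l)$. Then $(B-\mu_j)H_j\subset H_{j-1}$. In an orthonormal basis adapted to these subspaces, $B$ is block upper triangular with diagonal blocks $\mu_jI$, some possibly empty. Now apply (a) with $P_j=z-\mu_j'$. ∎

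We first show what cannot be achieved.

**Theorem 2.1.** For each $p\ge1$ there is a diagonal matrix $A$, with $\|A\|\le1$, which no polynomial of degree at most $p$ can $\varepsilon$-annihilate if $\varepsilon<1/(2\sqrt p)$.

*Proof:* An open set containing the closed unit disc has area greater than $\pi$. Hence $p$ open discs of radius $p^{-1/2}$ cannot cover that disc. We can therefore choose in it, one after another, $p+1$ points with mutual distances at least $p^{-1/2}$. Let these be the diagonal entries of $A$.

If $\|B-A\|\le\varepsilon$, then for $0\le t\le1$ the eigenvalues of $A+t(B-A)$ lie in the discs of radius $\varepsilon$ about these points. The discs are disjoint, so by continuity each contains an eigenvalue of $B$. Thus $B$ has $p+1$ distinct eigenvalues. ∎

For the upper bound, we divide the spectrum among prescribed discs. A long Jordan block inside one disc must first be broken up. This is done by a perturbation which drives the eigenvalues outward, subject to a quadratic penalty on its size.

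**Theorem 2.2.** Let $\eta>0$. Suppose that $m$ discs, with centers $c_j$ and radii $r_j>0$, cover the spectrum of every matrix within distance $\eta$ of $A$. Then there is a matrix $B$ with $\|B-A\|\le\eta$ which, in some orthonormal basis, is block upper triangular with diagonal blocks $T_1,\ldots,T_m$ (some possibly empty) satisfying

$$\|(T_j-c_j)^k\|\le\frac{8\sqrt m}{\eta}\,r_j^{\,k+1},\qquad k=1,2,\ldots. \tag{2.1}$$

*Proof:* Let $\omega_j$ be the uniform probability measure on the boundary of the $j$-th disc. For a matrix $B$ with eigenvalues $\lambda_1,\ldots,\lambda_n$, put

$$\Phi(B)=\sum_{j=1}^m\int\log|\det(z-B)|\,d\omega_j(z)=\sum_{j=1}^m\sum_{l=1}^n\log\max\{|\lambda_l-c_j|,r_j\}.$$

This function is continuous and grows at most logarithmically. Hence, with $\gamma=2m/\eta^2$, we may choose $B$ to maximize

$$\Phi(B)-\gamma\|B-A\|_F^2 .$$

Put $E=B-A$. For unit vectors $u,v$ let $g(z)=v^*(z-B)^{-1}u$, so that

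$$\det(z-B-\zeta uv^*)=(1-\zeta g(z))\det(z-B).$$

Comparison of $B$ with $B+\zeta uv^*$ gives, for every complex $\zeta$,

$$\sum_{j=1}^m\int\log|1-\zeta g|\,d\omega_j\le\gamma\left(|\zeta|^2+2\operatorname{Re}(\bar\zeta\,u^*Ev)\right). \tag{2.2}$$

We will average (2.2) over a circle $\zeta=se^{i\theta}$ in two ways. The order of integration may be changed, because the integrand is bounded above by the integrable function $\log(1+s|g|)$. The series for the logarithm gives, for any complex $w$,

$$\frac1{2\pi}\int_0^{2\pi}\log|1-we^{i\theta}|\,d\theta=\log^+|w|,\qquad
\left|\frac1{2\pi}\int_0^{2\pi}\log|1-we^{i\theta}|\cos\theta\,d\theta\right|\le\frac12 . \tag{2.3}$$

Indeed, the second mean is $-\frac12\operatorname{Re}w$ if $|w|\le1$, and $-\frac12\operatorname{Re}w^{-1}$ otherwise.

First choose $u,v$ with $u^*Ev=\|E\|=\sigma$. Take $s=\sigma/2$, and average (2.2) with the weight $1-\cos\theta$. By (2.3),

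$$-\frac m2\le\gamma(s^2-s\sigma)=-\frac{\gamma\sigma^2}{4},$$

so $\|E\|\le\eta$.

Next let $u,v$ and $s$ be arbitrary, and average (2.2) with the weight $1$. We obtain

$$\int\log^+(s|g|)\,d\omega_j\le\gamma s^2$$

for each $j$. The choice $s=e/y$ shows that $\omega_j\{|g|>y\}\le e^2\gamma/y^2$, and hence

$$\int|g|\,d\omega_j\le\int_0^\infty\min\{1,e^2\gamma/y^2\}\,dy=2e\sqrt\gamma\le\frac{8\sqrt m}{\eta}. \tag{2.4}$$

This holds for all unit $u,v$. In particular, the resolvent of $B$ has no pole on any of the circles.

Assign each eigenvalue of $B$ to the first disc which contains it, and order a Schur form of $B$ accordingly. The spectrum of the $j$-th diagonal block $T_j$ then lies in the interior of the $j$-th disc. By Cauchy's formula, $(T_j-c_j)^k$ is the $j$-th diagonal block of

$$\int(z-c_j)^{k+1}(z-B)^{-1}\,d\omega_j(z).$$

By (2.4), the norm of this matrix is at most the right side of (2.1). ∎

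The case $k=1$ gives a first bound for $N$.

**Theorem 2.3.** If $R\ge1$, then $N(R)\le\lceil256R^2\rceil^2$.

*Proof:* Let $l=\lceil256R^2\rceil$. Divide the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le2R$ into $l^2$ equal squares, and circumscribe about each a disc, of radius $2\sqrt2R/l$. If $\|A\|\le R$, then Theorem 2.2 applies with $\eta=1/2$ and gives

$$\|T_j-c_j\|\le128R^2/l\le1/2 .$$

By Lemma 2.1(a), the polynomial $\prod_j(z-c_j)$ $1$-annihilates $A$. ∎

To do better we must use (2.1) for large $k$, where the $k$-th root of the factor $8\sqrt m\,r_j/\eta$ is close to one.

## Section 3. Error Estimates for Norm-Reducing Similarities

Consider the differential equation

$$\dot T=[M,T],\qquad M=[T^*,T]. \tag{3.1}$$

Its solution $T(s)$ remains similar to $T(0)$. It is a continuous form of Eberlein's norm-reducing process [4], and a case of the moment map flow studied by Ness [9]. The estimates of Lemma 3.2 below are matrix versions of maximum principles familiar from the related heat equation of Simpson [10], combined with Bernstein's method for bounding gradients. We know of no earlier version of the backward estimate, Theorem 3.2.

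For a given $T$, define

$$\begin{aligned}
\mathcal LX&=-[T,[T^*,X]]-[T^*,[T,X]]\\
&=2TXT^*+2T^*XT-(TT^*+T^*T)X-X(TT^*+T^*T).
\end{aligned}$$

The Jacobi identity gives $[T^*,[T,X]]-[T,[T^*,X]]=[M,X]$, and so

$$\mathcal LX=[M,X]-2[T^*,[T,X]]=-[M,X]-2[T,[T^*,X]]. \tag{3.2}$$

Unit vectors $u,v$ will be called a *maximal pair* for $X\ne0$ if $Xv=\|X\|u$ and $X^*u=\|X\|v$. We use the following standard fact. If $X(s)$ is continuously differentiable and non-zero, then $\|X(s)\|$ has a right derivative, equal to the largest value of $\operatorname{Re}u^*\dot Xv$ over the maximal pairs.

**Lemma 3.1.** Let $u,v$ be a maximal pair for $X$, let $\sigma=\|X\|$, and let $Y=[T^*,X]$. Then

$$\sigma\operatorname{Re}u^*(\mathcal LX)v\le-\|Yv\|^2-\|Y^*u\|^2. \tag{3.3}$$

*Proof:* We have $Yv=\sigma T^*u-XT^*v$ and $Y^*u=X^*Tu-\sigma Tv$. Since $\|X\|=\sigma$, it follows that

$$\begin{aligned}
\|Yv\|^2&\le\sigma^2\left(\|T^*u\|^2+\|T^*v\|^2\right)-2\sigma\operatorname{Re}u^*TXT^*v,\\
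\|Y^*u\|^2&\le\sigma^2\left(\|Tu\|^2+\|Tv\|^2\right)-2\sigma\operatorname{Re}u^*T^*XTv .
\end{aligned}$$

By the expanded formula for $\mathcal L$, the sum of the right sides is $-\sigma\operatorname{Re}u^*(\mathcal LX)v$. ∎

From now on $M$ and $\mathcal L$ are formed from the current value of $T$.

**Lemma 3.2.** The solution of (3.1) exists for all $s\ge0$. For each $k\ge1$ the norm $\|T(s)^k\|$ is non-increasing, and

$$\|M(s)\|\le\frac{\|T(0)\|}{\sqrt{2s}},\qquad s>0. \tag{3.4}$$

*Proof:* Since $T^k$ commutes with $T$, formula (3.2) gives

$$\frac{d}{ds}T^k=[M,T^k]=\mathcal L(T^k).$$

By Lemma 3.1, the right derivative of $\|T^k\|$ is non-positive wherever this norm is positive. Hence the norm is non-increasing. The case $k=1$ gives existence for all $s\ge0$.

Differentiating $M=[T^*,T]$, we find

$$\dot M=[[T^*,M],T]+[T^*,[M,T]]=\mathcal LM .$$

For any solution of $\dot X=\mathcal LX$, the product rule for commutators gives

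$$\left(\frac d{ds}-\mathcal L\right)(X^*X)=-2[T^*,X]^*[T^*,X]-2[T,X]^*[T,X].$$

The right side equals $-2M^2$ when $X=T$, and is negative semidefinite when $X=M$. Thus the positive semidefinite matrix

$$W=T^*T+2sM^2$$

satisfies $\dot W\le\mathcal LW$. A maximal pair for $W$ has $u=v$, so Lemma 3.1 shows that $\|W\|$ is non-increasing. Therefore $2s\|M(s)\|^2\le\|W(0)\|=\|T(0)\|^2$. ∎

We can now show that (3.1) converts a bound on one power into a bound on the matrix itself. The time required does not depend on the initial norm.

**Theorem 3.1.** Let $b>0$ and $k\ge1$. If $\|T(0)^k\|\le b^k/2$, then

$$\|T(\tau)\|\le b,\qquad\text{where }\tau=3k^4/b^2 .$$

*Proof:* The word $(T^*T)^k$ is changed into $(T^*)^kT^k$ by $k(k-1)/2$ interchanges of adjacent factors. Hence

$$\|T\|^{2k}\le\|T^k\|^2+\tfrac12k(k-1)\|M\|\,\|T\|^{2k-2}.$$

By Lemma 3.2, $\|T(s)^k\|\le b^k/2$ for all $s$. It follows that

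$$\|T(s)\|^2\le k^2\|M(s)\|\qquad\text{whenever }\|T(s)\|\ge b. \tag{3.5}$$

Suppose that $\beta\ge b$ and $\|T(s_0)\|\le2\beta$, and let $s_1=s_0+2k^4/\beta^2$. Applying (3.4) with $s_0$ as the initial time, we get $\|M(s_1)\|\le\beta^2/k^2$. By (3.5), $\|T(s_1)\|$ cannot exceed $\beta$.

Use this for $\beta=2^Jb,\,2^{J-1}b,\ldots,b$ in succession, where $J$ is so large that $\|T(0)\|\le2^{J+1}b$. The total time is at most

$$\frac{2k^4}{b^2}\left(1+\frac14+\frac1{16}+\cdots\right)<\tau .$$

Since the norm is non-increasing, the theorem follows. ∎

Suppose now that we have an approximation $\tilde B$ to $T(\tau)$. Simply undoing the similarity could multiply the error by its condition number. Instead we return along the path $T(s)$, applying to $\tilde B$ a different similarity which continually corrects the error.

**Theorem 3.2.** Let $T(s)$ satisfy (3.1), and suppose that $\|\tilde B-T(\tau)\|\le\delta$, where $\delta>0$ and $4\tau\delta^2<1$. Then there is a matrix $B$, similar to $\tilde B$, with

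$$\|B-T(0)\|\le\left(\delta^{-2}-4\tau\right)^{-1/2}. \tag{3.6}$$

*Proof:* If $\tilde B=T(\tau)$, take $B=T(0)$. Otherwise put $t=\tau-s$, and let a prime denote differentiation with respect to $t$. Thus $T'=-[M,T]$. Starting from $B=\tilde B$ at $t=0$, solve

$$B'=[-M+2Y,\,B],\qquad Y=[T^*,E],\qquad E=B-T. \tag{3.7}$$

As long as the solution exists, $B=S\tilde BS^{-1}$, where $S'=(-M+2Y)S$ and $S=I$ at $t=0$. By the second form in (3.2),

$$E'=-[M,E]-2[T,Y]+2[Y,E]=\mathcal LE+2[Y,E].$$

Since $E=0$ also solves this equation, our solution never vanishes.

Let $\sigma=\|E\|$, and let $u,v$ be a maximal pair for $E$. Put $\alpha=\|Yv\|$ and $\beta=\|Y^*u\|$. Then

$$|u^*[Y,E]v|=\sigma\,|u^*Yu-v^*Yv|\le\sigma(\alpha+\beta).$$

Combining this with Lemma 3.1, we obtain

$$\operatorname{Re}u^*E'v\le-\frac{\alpha^2+\beta^2}{\sigma}+2\sigma(\alpha+\beta)
=2\sigma^3-\frac{(\alpha-\sigma^2)^2+(\beta-\sigma^2)^2}{\sigma}\le2\sigma^3 .$$

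Thus the right derivative of $\sigma^{-2}$ is at least $-4$, and $\sigma^{-2}\ge\delta^{-2}-4t$. In particular the solution stays bounded, so it exists up to $t=\tau$, where it satisfies (3.6). ∎

The constant $4$ is exact. If $T(0)$ is a non-zero $2\times2$ nilpotent matrix, then $\|T(s)\|^{-2}=\|T(0)\|^{-2}+4s$. Equality therefore holds in (3.6) for $\tilde B=0$ and $\delta=\|T(\tau)\|$.

Similar matrices have the same annihilating polynomials, so the last two theorems can be combined.

**Theorem 3.3.** Let $b,\varepsilon>0$ and $k\ge1$. There is a polynomial of degree

$$N\!\left(\sqrt{b^2/\varepsilon^2+12k^4}\right),$$

depending only on $b$, $\varepsilon$ and $k$, which $\varepsilon$-annihilates every matrix $T$ with $\|T^k\|\le b^k/2$.

*Proof:* Let $R^2=b^2/\varepsilon^2+12k^4$ and $\delta=b/R$. By Theorem 2.3, $N(R)$ is finite. Let $P$ be a polynomial which realizes it.

Solve (3.1) with $T(0)=T$, and put $\tau=3k^4/b^2$. By Theorem 3.1, $\|T(\tau)/\delta\|\le R$. Hence there is a matrix $\tilde B$ within $\delta$ of $T(\tau)$ such that $P(\tilde B/\delta)=0$. Since

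$$\delta^{-2}-4\tau=\varepsilon^{-2},$$

Theorem 3.2 shows that $P(z/\delta)$ $\varepsilon$-annihilates $T$. ∎

## Section 4. The Optimal Order

Theorems 2.2 and 3.3 reduce the problem for one disc to the same problem for smaller discs which cover it. The reduction must be repeated an unbounded number of times, so we cannot afford to lose a constant factor each time. We therefore need coverings which waste very little area.

**Lemma 4.1.** Let $q\ge20$ be an integer, and let $J=\lceil\log_2q\rceil$. The unit disc can be covered by $m\le8q^{2J+2}$ discs whose radii satisfy

$$\rho_j\le\frac1q,\qquad\sum_{j=1}^m\rho_j^2\le1+\frac{16}q .$$

*Proof:* Begin with those squares of a grid of mesh $1/q$ which meet the unit disc. Their total area $S$ satisfies

$$S\le\pi(1+\sqrt2/q)^2\le\pi(1+3/q)<4,$$

so there are at most $4q^2$ of them.

Divide each square, of side $a$ say, into $q^2$ equal subsquares. Replace it by its inscribed disc, together with the subsquares not contained in that disc. These subsquares lie outside the concentric disc of radius $a/2-\sqrt2a/q$, so their area is at most

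$$a^2\left(1-\frac\pi4+\frac5q\right)\le\frac{a^2}2 .$$

The replacement increases the sum of the areas of all the figures by at most $5a^2/q$.

Carry out $J$ rounds of replacements, each on all remaining squares. The area of the squares is at least halved in each round. Hence the total increase is at most $10S/q$, and the squares left at the end have area at most $S/q$. Replace these by their circumscribed discs, which adds at most $S/q$. The sum of the areas of all the discs is then at most

$$\pi(1+3/q)(1+11/q)\le\pi(1+16/q).$$

Each square which occurred has contributed one disc, of radius at most $1/q$. Their number is at most $4q^2(1+q^2+\cdots+q^{2J})\le8q^{2J+2}$. ∎

**Theorem 4.1.** There is a constant $C_0$ such that $N(R)\le C_0R^2$ for all $R\ge1$.

*Proof:* Let $R$ be large, and put

$$q=\lceil\log^2R\rceil,\qquad\eta=1/q,\qquad k=\lceil2q\log R\rceil .$$

Dilate the covering of Lemma 4.1 to cover the disc $|z|\le R+1$. Let the new discs have centers $c_j$ and radii $r_j=(R+1)\rho_j$. Since $\log m=O((\log\log R)^2)$, we have $m\le\sqrt R$ for large $R$. Consequently

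$$\frac{8\sqrt m\,r_j}{\eta}\le8\sqrt m\,(R+1)\le\frac{R^2}2\le\frac{e^{k/q}}2 .$$

Let $\|A\|\le R$. By Theorem 2.2, $A$ is within $\eta$ of a matrix which, in an orthonormal basis, is block triangular with diagonal blocks satisfying

$$\|(T_j-c_j)^k\|\le\tfrac12\left(e^{1/q}r_j\right)^k .$$

By Theorem 3.3, $T_j$ is $(1-\eta)$-annihilated by a polynomial of degree $N(R_j)$, where

$$R_j^2=\frac{e^{2/q}r_j^2}{(1-1/q)^2}+12k^4 .$$

These polynomials depend on $R$ and $j$, but not on $A$. By Lemma 2.1(a) their product $1$-annihilates $A$. Hence

$$N(R)\le\sum_{j=1}^mN(R_j). \tag{4.1}$$

Now $r_j\le(R+1)/q$ and $k=O(\log^3R)$, so $1\le R_j\le R/2$ for large $R$. Moreover $12mk^4=O(R)$. By Lemma 4.1,

$$\sum_{j=1}^mR_j^2\le R^2\left(1+\frac{20}q+O(q^{-2})\right)+O(R)\le R^2\left(1+\frac{21}{\log^2R}\right) \tag{4.2}$$

for large $R$.

Let $a_l$ be the supremum of $N(R)/R^2$ over $1\le R\le2^l$. Each $a_l$ is finite, by Theorem 2.3. Applying (4.1) and (4.2) for $2^l<R\le2^{l+1}$, we find that

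$$a_{l+1}\le a_l\left(1+\frac{21}{l^2\log^22}\right)$$

for all large $l$. The product of these factors converges, so the sequence $a_l$ is bounded. ∎

Rescaling gives the result announced in Section 1.

**Theorem 4.2.** There is an absolute constant $C$ with the following property. For each $p\ge1$ there is a polynomial $P_p$ of degree $p$, with distinct roots, such that every complex matrix $A$ with $\|A\|\le1$, of any order, is within $C/\sqrt p$ of a complex matrix $B$ with $P_p(B)=0$. In particular, $B$ is diagonalizable and has at most $p$ distinct eigenvalues.

The bound $C/\sqrt p$ cannot be replaced by any number smaller than $1/(2\sqrt p)$, even if the polynomial may depend on $A$ and have multiple roots.

*Proof:* Let $\varepsilon=\sqrt{C_0/p}$. If $\varepsilon\ge1$, the polynomial $z$ $\varepsilon$-annihilates every such $A$. If $\varepsilon<1$, apply Theorem 4.1 to $A/\varepsilon$, with $R=1/\varepsilon$. In either case one polynomial of degree at most $p$ $\varepsilon$-annihilates every $A$.

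Multiply it by a power of $z$ to make its degree $p$, and move its roots by at most $\varepsilon$ to make them distinct. By Lemma 2.1(b), the first assertion holds with $C=2\sqrt{C_0}$. The second is Theorem 2.1. ∎

## Section 5. Nearly Invariant Subspaces and Algebraic Operators

Let $A$ and $B$ be as in Theorem 4.2, and let $F$ be any subspace of dimension $r$. Then

$$H=F+BF+\cdots+B^{p-1}F$$

contains $F$, has dimension at most $rp$, and is invariant under $B$. If $\Pi_H$ is the orthogonal projection onto $H$, it follows that

$$\|(I-\Pi_H)A\Pi_H\|=\|(I-\Pi_H)(A-B)\Pi_H\|\le C/\sqrt p .$$

The left side is the spectral norm analogue of the variation of $H$ defined in [11]. The same $B$ serves for every $F$. Thus the hypothesis under which Erdelyi's method is exact, that the starting vector lie in an invariant subspace of dimension at most $p$, holds for $B$ with every starting vector. The subspace $H$ is generated by $B$, and need not be a Krylov subspace of $A$.

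The degree can be smaller when perturbations of $A$ keep the spectrum in a small region. The next estimate makes no assumption on $\|A\|$.

**Theorem 5.1.** Let $r\ge\varepsilon>0$. Suppose that $m$ discs of radius $r$ cover the spectrum of every matrix within $\varepsilon/2$ of $A$. Then $A$ is $\varepsilon$-annihilated by a polynomial of degree at most

$$C_1m\left(r^2/\varepsilon^2+\log^4(2m)\right),$$

where $C_1$ is an absolute constant.

*Proof:* Use Theorem 2.2 with $\eta=\varepsilon/2$ and $k=\lceil\log_2(32\sqrt m\,r/\varepsilon)\rceil$. Then $\|(T_j-c_j)^k\|\le(2r)^k/2$. By Theorems 3.3 and 4.1, each $T_j$ is $(\varepsilon/2)$-annihilated by a polynomial of degree at most $C_0(16r^2/\varepsilon^2+12k^4)$. Since $k^4=O(r^2/\varepsilon^2+\log^4(2m))$, the result follows from Lemma 2.1(a). ∎

Finally, let $A$ be a bounded operator on a separable, infinite-dimensional complex Hilbert space. Following Halmos [7], we call $A$ *quasitriangular* if, for every $\delta>0$, each finite-dimensional subspace lies in a finite-dimensional subspace $H$ with $\|(I-\Pi_H)A\Pi_H\|\le\delta$. It is *biquasitriangular* if both $A$ and $A^*$ are quasitriangular.

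The construction at the start of this section shows that every norm limit of algebraic operators is biquasitriangular. The converse is Voiculescu's theorem [12]. Because $P_p$ depends neither on the matrix nor on its order, we can obtain this converse with a rate. The reduction uses the staircase form of Foiaş, Pearcy and Voiculescu [6], whose short construction we include.

**Theorem 5.2.** Let $A$ be biquasitriangular, with $\|A\|\le1$. For each $p\ge1$ there is a bounded operator $B$ with

$$\|A-B\|\le2C/\sqrt p,\qquad P_p(B)^2=0 .$$

*Proof:* Let $\delta=C/\sqrt p$, and let $e_1,e_2,\ldots$ be an orthonormal basis. Starting from $H_0=\{0\}$, choose finite-dimensional subspaces $H_j$ containing $e_j$ and $H_{j-1}+AH_{j-1}+A^*H_{j-1}$, such that

$$\|(I-\Pi_{H_j})A\Pi_{H_j}\|\le2^{-j}\delta\quad(j\text{ odd}),\qquad
\|(I-\Pi_{H_j})A^*\Pi_{H_j}\|\le2^{-j}\delta\quad(j\text{ even}).$$

With respect to the subspaces $G_j=H_j\ominus H_{j-1}$, the operator $A$ is block tridiagonal. Its blocks $A_{j+1,j}$ for odd $j$, and $A_{j,j+1}$ for even $j$, have norms at most $2^{-j}\delta$. These are exactly the off-diagonal blocks in the odd columns. Deleting them changes $A$ by at most $\delta$.

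Each $A_{jj}$ is a matrix of norm at most one. By Theorem 4.2 we may replace it by a matrix within $\delta$ of it which is annihilated by $P_p$. These replacements together change the operator by at most $\delta$. Call the result $B$.

The sum of the odd $G_j$ is invariant under $B$. The restriction of $B$ to this subspace, and its compression to the sum of the even $G_j$, are both block diagonal and are both annihilated by $P_p$. Hence $P_p(B)^2=0$. ∎

Thus, if an operator of norm one is a norm limit of algebraic operators at all, its distance from those of degree at most $p$ is $O(p^{-1/2})$, with an absolute constant. No better order holds uniformly. To see this, repeat each diagonal entry in Theorem 2.1 infinitely often and apply the same continuity argument to the spectral projections.
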